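# The Price of Unknown Task Affinity: Near-Tight Gradient Complexity of Knowledge Sharing among Convex Tasks with Known Optimal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task federated learning (FL) systems, such as unmanned aerial vehicle (UAV) swarms, try to save training rounds by letting related tasks share a feature extractor. Which tasks are related must be discovered during training. In this paper, we determine the cost of this discovery, up to logarithmic factors, for high-dimensional convex tasks with exact gradients, bounded minimizers and known optimal losses. Suppose that $M$ tasks form $r$ groups, each with a common minimizer, and that an average of $T\gtrsim\log M$ gradient rounds per task is available. For Lipschitz losses, the minimax error is $\tilde\Theta(\sqrt{r/(MT)})$ when the groups are known. When only their number is known, it is
$$\tilde\Theta(\omega),\qquad \omega=\sqrt{r/(MT)}+(MT^r)^{-1/(r+1)}.$$
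For smooth losses it is $\tilde\Theta(\omega^2/T)$. Thus two unknown groups already change the exponent. Nevertheless, sharing improves the single-task rates $T^{-1/2}$ and $T^{-2}$ to $\tilde O(T^{-1})$ and $\tilde O(T^{-3})$ once $M\ge rT$. The result extends to Hölder-smooth losses, approximately shared minimizers and groups that change at unknown times. The lower bound holds for all randomized algorithms. The matching algorithm is deterministic and measures its uncertainty about the extractors by a multi-scale channel capacity. It is efficient in rounds, but not in computation.

## I. Introduction

A UAV swarm in a disaster area may have to train many models from the images it collects, and every training round drains its batteries. Yang et al. [1] proposed a multi-task FL framework in which emergency vehicles (EVs) exchange feature extractor updates to speed up training. Since conflicting tasks harm each other, they select partners by a time-varying task affinity score, related to that of Fifty et al. [2]. Their convergence analysis bounds the one-round change of the loss for a given choice of partners. This leaves two questions open. How much training can knowledge sharing save? How much of that saving survives when the partners must be identified from losses and gradients?

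Several studies analyze collaboration as a way of reducing gradient noise. Even et al. [3] obtained sample-optimal methods when the distances between tasks are known. Ghosh et al. [4] and Werner et al. [5] recovered unknown clusters under separation conditions, and Philippenko et al. [6] selected partners by gradient similarity. These works do not determine how many exact gradients are needed when related tasks merely admit a common solution.

That weaker notion of relatedness was studied statistically by Crammer and Mansour [7] and by Deng and Qiao [8], and for expert advice by Abernethy et al. [9]. There, if computation is ignored, an unknown grouping costs only logarithmic terms per task. Sample complexity bounds are also available for shared representations [10]–[12].

For a single convex task, the optimal high-dimensional rates are $T^{-1/2}$ for Lipschitz losses and $T^{-2}$ for smooth losses [13], [14]. Recent work reaches about $T^{-1}$ and $T^{-3}$ when the solution lies in a known $\ell_1$ ball [15]–[17]. In our problem each task alone has no such structure, so any gain must come from the other tasks.

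To our knowledge, the gradient complexity of unknown task groups has not been determined before. We settle it, up to logarithms, for convex losses with exact gradients, bounded minimizers and known optimal values. The contributions are as follows.

- We prove a high-dimensional lower bound for all randomized algorithms. It shows that no affinity rule based on loss and gradient queries can match a scheme that knows the groups, even for two groups.
- We give a deterministic algorithm that matches this bound for every number of groups and every Hölder exponent. It needs the number of groups and an at least logarithmic budget per task. It needs no separation, strong convexity or gradient similarity.
- Both bounds cover approximate and time-varying groups, given bounds on the approximation error and on the number of changes.

## II. System Model

### A. Federated Learning System

A swarm of $N$ UAVs serves tasks $m=1,\dots,M$. As in [1], the loss of task $m$ is a data-weighted average of local losses,
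$$F_m(w)=\sum_{n=1}^N \frac{D_n}{D}F_{m,n}(w).$$
Here $w\in\mathbb R^d$ is the shareable parameter, which we call the extractor. Any task-specific predictor is regarded as fixed or already minimized out. Each task outputs its own extractor $w_m$.

### B. Cost Model

Each UAV serves one task per round. In a round, the swarm is associated with the EV of one task $m$ and receives a point $w$. The EV then obtains $F_m(w)$ and a subgradient of $F_m$ at $w$. We call this a *query*.

The total budget is $MT$ queries, which may be divided unevenly among the tasks. Computation at the EVs and communication between them are not charged.

We write $\mathbb B$ for the Euclidean unit ball and $\Lambda=\lceil\log_2(2MT)\rceil$. The symbols $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\Lambda$.

## III. Problem Analysis and Problem Formulation

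### A. Problem Formulation

**Assumption 1.** Each $F_m:\mathbb R^d\to\mathbb R$ is convex. For some $H>0$ and $\nu\in[0,1]$,
$$F_m(z)\le F_m(w)+\langle G,z-w\rangle+H\|z-w\|^{1+\nu}$$
for all $w,z$ and all $G\in\partial F_m(w)$.

**Assumption 2.** The minimum of each $F_m$ is known and is normalized to $0$. It is attained at some $u_m\in\mathbb B$.

**Assumption 3.** The sequence of tasks splits into at most $P$ consecutive *phases*. Each phase has centers $c_1,\dots,c_r\in\mathbb B$, and each task $m$ in it has a label $\ell(m)$ with
$$\|u_m-c_{\ell(m)}\|\le\delta\le1.$$

Assumption 1 covers Lipschitz losses ($\nu=0$) and smooth losses ($\nu=1$). The optimal value is known, for example, when the model can fit the training data. Minimizers need not be unique. Assumption 3 replaces the gradient similarity condition of [1] by the existence of a nearly common solution. The case $P=1$ is static.

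The algorithm knows $M,T,r,P,\delta$. It does not know the centers, labels or phase boundaries. As in [1], the objective is the average loss $\frac1M\sum_mF_m(w_m)$.

Put $\bar M=M/P$, assume $r\le\bar M$, and define
$$\omega_0=\frac{\delta}{\sqrt T}+\sqrt{\frac{r}{\bar MT}},\qquad \omega=\omega_0+(\bar MT^r)^{-1/(r+1)}.\tag{1}$$

### B. Limits of Knowledge Sharing

**Theorem 1.** *There is a dimension $d\le(2MT)^C$ with the following property. For every randomized algorithm that makes at most $MT$ queries, in any order, some instance satisfying Assumptions 1–3 has*
$$\mathbb E\,\frac1M\sum_{m=1}^MF_m(w_m)\ \ge\ \frac{c}{\Lambda^4}\,\frac{H\omega^{1+\nu}}{T^\nu}.$$
*If the labels and phases are disclosed, the bound holds with $\omega_0$ in place of $\omega$.*

*Proof:* See Appendix A.

**Remark 1.** The last term of (1) is the price of unknown affinity. In the hard instance, each of $r-1$ centers suits a given task except with probability about $\gamma$, so the replies reveal almost nothing about these centers. The remaining center stores private solutions for the roughly $\bar M\gamma^{r-1}$ tasks that suit none of them. Each task can be kept at distance about $\gamma/T$ from its solutions, and a private solution has squared norm about $\gamma^2/T$. The norm constraint then gives $\bar M\gamma^{r+1}\approx T$.

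**Remark 2.** Theorem 1 covers lookahead affinity scores and task Shapley values, provided that their evaluations are made through queries. It also covers arbitrary UAV-EV associations after replacing $T$ by $NT$. Indeed, if all UAVs have the same local losses, a round amounts to at most $N$ queries. We do not optimize the dependence on $N$.

## IV. Proposed Algorithm

The tasks are trained one after another. We first reduce training to a geometric game and then give two strategies for that game.

### A. From Training to Cuts

Fix a depth $s>0$. While task $m$ is trained, a *strategy* holds a guess $z$ for $u_m$. A *cut* is a unit vector $g$ with
$$\langle g,u_m-z\rangle\ge s.\tag{2}$$
After each cut, the strategy may change $z$. The task may end at any time.

The following reduction uses the one-step inequality of accelerated level methods [17], [18].

**Lemma 1.** *Under Assumptions 1 and 2, suppose that a strategy receives at most $Q$ cuts over all tasks. For every integer $n\ge1$ and $\alpha\in(0,1]$, at most $Q+Mn$ queries suffice to obtain*
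$$F_m(w_m)\le H(1-\alpha)^n+H\alpha^\nu s^{1+\nu}\quad\text{for all }m.$$

*Proof:* Start task $m$ at $w=0$. Assumption 1 at $u_m$ gives $F_m(0)\le H$. Repeatedly query $y=(1-\alpha)w+\alpha z$, and let
$$\lambda(x)=F_m(y)+\langle G,x-y\rangle\le F_m(x)$$
be the resulting linearization.

If $\lambda(z)>s\|G\|$, then $\lambda(u_m)\le0$ shows that $G\ne0$ and that $-G/\|G\|$ is a cut. Pass it to the strategy.

Otherwise, put $z'=z-sG/\|G\|$, with $z'=z$ if $G=0$. Then $\lambda(z')\le0$. Take the *descent step* $w^+=(1-\alpha)w+\alpha z'$, which satisfies
$$F_m(w^+)\le\lambda(w^+)+H(\alpha s)^{1+\nu}\le(1-\alpha)F_m(w)+H(\alpha s)^{1+\nu}.$$
End the task after $n$ descent steps and sum the geometric series. ∎

In Sections IV-B to IV-D, we assume $s\le1$ and consider tasks from a single phase.

### B. Weighting the Groupings

The first strategy combines exponential weights over groupings, as in [9], with projection updates [19].

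**Lemma 2.** *There is a strategy that, for every $k$, receives at most*
$$\frac{20k\ln r}{s}+\frac{4(r+k\delta^2)}{s^2}$$
*cuts during its first $k$ tasks. If the labels are known, the first term can be dropped.*

*Proof:* See Appendix B.

This suffices when $r$ or $\delta$ is large. However, its bound charges about $1/s$ cuts to every task, no matter how many came before. The second strategy removes this charge by learning about the centers themselves.

### C. Affinity Probing

Given a distribution of candidate extractors, a *probe* uses $q$ cuts to show that some of them are far from $u_m$. Put
$$\psi_q=\frac{qs}{7+qs}.$$

**Lemma 3.** *Let $\mu$ be a finitely supported distribution on $\mathbb B$. The guesses can be chosen so that $q$ cuts yield at most $q$ halfspaces containing $u_m$, and*
$$\mathbb E_\mu\min\{1,v(x)^2/(2s)\}\ge\psi_q.$$
*Here $v(x)$ is the largest distance from $x$ to one of these halfspaces, or $0$ if there are none.*

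*Proof:* Let $g_1,g_2,\dots$ be the cuts and put $G_t=\sum_{i\le t}g_i$. Define recursively
$$W_t(x)=\sum_{i\le t}\big(\langle g_i,\bar x_i-x\rangle+s/2\big).$$
Call $x$ *active* at step $t$ if $W_i(x)<1$ for all $i<t$. Let $\bar x_t$ be the mean of $\mu$ conditioned on being active at step $t$, or $0$ if this event has mass zero. Use the guess
$$z_t=\bar x_t+sG_{t-1}.$$

Summing (2) gives $\langle G_t,u_m\rangle\ge b_t$, where $b_t=\sum_{i\le t}(\langle g_i,z_i\rangle+s)$. Our halfspaces are $\{x:\langle G_t,x\rangle\ge b_t\}$ for those $t\le q$ with $G_t\neq0$.

Since $2\sum_{i\le t}\langle g_i,G_{i-1}\rangle=\|G_t\|^2-t$, we have
$$W_t(x)+\frac s2\|G_t\|^2=b_t-\langle G_t,x\rangle\le v(x)\|G_t\|.$$
This also holds when $G_t=0$, because then $b_t\le0$. Hence $W_t(x)\le v(x)^2/(2s)$ for all $t\le q$.

Let $\tau(x)\le q$ be the last step at which $x$ is active. The choice of $\bar x_t$ gives $\mathbb EW_\tau=(s/2)\mathbb E\tau$. Each increment of $W$ is at most $5/2$, so $W_\tau\le7/2$.

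Let $p=\mu(W_\tau<1)$, and note that $\tau=q$ on this event. The function $\min\{1,v^2/(2s)\}$ equals $1$ off this event and is at least $2W_\tau/7$ everywhere. Its mean is therefore at least $\max\{1-p,\;pqs/7\}\ge\psi_q$. ∎

Now let $\mu$ be a finitely supported distribution of tuples $x=(x_1,\dots,x_r)\in\mathbb B^r$. Suppose that
$$\delta^2/s\le\psi_q/(2r).\tag{3}$$
A *block of size $q$* consists of $r$ probes of the current task. Probe $i$ uses the law of $x_i$ under $\mu$ reweighted by $f_1(x_1)\cdots f_{i-1}(x_{i-1})$. It produces a function $v_i$, from which we define
$$f_i=\min\{1,(v_i-\delta)_+^2/s\}.$$
Since $(v-\delta)_+^2\ge v^2/2-\delta^2$, Lemma 3 and (3) show that the reweighted mean of $f_i$ is at least $(1-\frac1{2r})\psi_q$. Multiplying these bounds gives $\mathbb E_\mu\prod_if_i(x_i)\ge\psi_q^r/2$.

Define the *mismatch* of a tuple by
$$\Delta(x)=\min_i\,(v_i(x_i)-\delta)_+.$$
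The true tuple has mismatch zero, because $c_{\ell(m)}$ is within $\delta$ of $u_m$. On the other hand, $\min\{\Delta^2,s\}=s\min_if_i\ge s\prod_if_i$. Therefore
$$\mathbb E_\mu\min\{\Delta^2,1\}\ge s\psi_q^r/2.\tag{4}$$

### D. Capacity-Based Knowledge Update

The shared knowledge is the set $S\subseteq\mathbb B^r$ of tuples that have not been refuted. We need a measure of its size that is bounded independently of $d$ and decreases in proportion to (4).

Put $J=\lceil9+(r+1)\log_2(8/s)\rceil$ and $\sigma_j=2^{-j}/(2\sqrt J)$. For $X\sim\mu$ and an independent standard Gaussian vector $Z$, define
$$\Phi(\mu)=\sum_{j=1}^J4^{-j}I(X;X+\sigma_jZ),\qquad V(S)=\sup_\mu\Phi(\mu).$$
Here $I$ is mutual information in nats, and the supremum is over finitely supported distributions on $S$. The bound $I(X;X+\sigma Z)\le\mathbb E\|X\|^2/(2\sigma^2)$ gives, for nonempty $S$,
$$0\le V(S)\le2rJ^2.\tag{5}$$

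Capacity-achieving priors are classical in universal prediction [20], and sums over scales appear in information-theoretic chaining [21] and contextual search [22]. Here a single prior is optimized for all scales together, so a refutation at any distance counts as progress.

**Lemma 4.** *Let $\mu$ be supported on $S$, with $\Phi(\mu)\ge V(S)-2^{-J}$. Let $\Delta$ come from a block of size $q\le2^J$. If $S'=\{x\in S:\Delta(x)=0\}$ is nonempty, then*
$$V(S')\le V(S)-\tfrac1{64}\mathbb E_\mu\min\{\Delta^2,1\}+2^{1-J}.$$

*Proof:* See Appendix C.

Let $q_0$ be the least power of two that is at least $\max\{1,28r\delta^2/s^2\}$. Let $q_1$ be the least power of two that is at least $7r/s$.

> **Algorithm 1: Capacity-based knowledge sharing**
>
> Initialize $S=\mathbb B^r$. For each task, set $q=q_0$ and repeat the following steps until the task ends.
>
> 1. Choose $\mu$ on $S$ with $\Phi(\mu)\ge V(S)-2^{-J}$.
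> 2. Run a block of size $q$. If the task ends during the block, discard the block.
> 3. Otherwise, set $S\leftarrow\{x\in S:\Delta(x)=0\}$ and $q\leftarrow\min\{2q,q_1\}$.

**Lemma 5.** *Suppose that $\delta^2\le s/(4r)$. For every $k$, Algorithm 1 receives at most*
$$rk+Cr^3J^3\left(\frac{1+k\delta^2}{s^2}+\frac{k^{1-1/r}}{s^{1+1/r}}\right)$$
*cuts during its first $k$ tasks.*

*Proof:* See Appendix D.

### E. Performance and Complexity Analysis

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $T\ge12\Lambda$. In every dimension, a deterministic algorithm that knows $M,T,r,P,\delta$ makes at most $MT$ queries and achieves*
$$\max_mF_m(w_m)\le C\Lambda^{19}\,\frac{H\omega^{1+\nu}}{T^\nu}.$$
*It finishes each task before querying the next. If the labels and phases are disclosed, the bound $C\Lambda H\omega_0^{1+\nu}/T^\nu$ is achievable.*

*Proof:* First let $(MT)^{-1/2}\le s\le1$. Within one phase, there is a strategy whose number of cuts during its first $k\le M$ tasks is at most
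$$Q(k)=\Lambda k+C_1\Lambda^9\left(\frac{r+k\delta^2}{s^2}+\frac{k^{1-1/r}}{s^{1+1/r}}\right),$$
where $C_1\ge1$ is an absolute constant. There are three cases.

- If $r>\Lambda$, use Lemma 2, together with $k^{1/r}\le2$ and $\ln r\le\Lambda$.
- If $r\le\Lambda$ and $\delta^2>s/(4r)$, use Lemma 2, together with $1/s\le4r\delta^2/s^2$.
- Otherwise, use Lemma 5, together with $J=O(\Lambda^2)$.

To handle phases, restart the strategy on the current task whenever $S$ becomes empty or the cut count exceeds $Q(k)$. Both the cuts and the number $k$ of tasks are counted from the last restart. The descent iterate of Lemma 1 is kept.

A run that ends in a restart contains a phase boundary, and different runs contain different boundaries. There are thus at most $P$ runs, and their task counts sum to at most $2M$. The function $Q$ is nonnegative, nondecreasing and concave, so the total number of cuts is at most $P(Q(2\bar M)+1)$.

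Take $s=A\omega$ with $A=24C_1\Lambda^9$. By (1), each of
$$\frac r{s^2},\qquad\frac{\bar M\delta^2}{s^2},\qquad\frac{\bar M^{1-1/r}}{s^{1+1/r}}$$
is at most $\bar MT/A$. If $s\le1$, the number of cuts is therefore at most $3\Lambda M+MT/4\le MT/2$. If $s>1$, use the constant guess $z=0$, which receives no cuts.

Apply Lemma 1 with $n=\lfloor T/2\rfloor$ and $\alpha=3\Lambda/n\le\min\{1,9\Lambda/T\}$. Since
$$(1-\alpha)^n\le(MT)^{-3}\le\omega^{1+\nu}T^{-\nu},$$
the first claim follows.

With known labels and phases, use Lemma 2 with $rP$ centers and $s=3\omega_0$, or the guess $z=0$ if $s>1$. There are at most $4(rP+M\delta^2)/s^2\le MT/2$ cuts, and Lemma 1 gives the second claim. ∎

Under their assumptions, Theorems 1 and 2 show that the dimension-free minimax error is $\tilde\Theta(H\omega^{1+\nu}/T^\nu)$. This holds for both the average task and the worst task, and the hidden powers of $\Lambda$ do not depend on $r$.

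We have not optimized these powers. Lemma 2 maintains exponentially many weights, and Algorithm 1 optimizes over distributions on a nonconvex set. We make no claim of computational efficiency.

## V. Comparison of Rates

Table I evaluates the rates for $\delta=0$, $P=1$ and $M\ge T\ge12\Lambda$. It omits logarithms and the factor $H$. No simulations are reported.

**Table I. Minimax error with $T$ queries per task**

| Setting | Lipschitz | Smooth |
|---|---|---|
| Separate training [13], [14] | $T^{-1/2}$ | $T^{-2}$ |
| Known groups, $r$ fixed | $M^{-1/2}T^{-1/2}$ | $M^{-1}T^{-2}$ |
| Two unknown groups | $M^{-1/3}T^{-2/3}$ | $M^{-2/3}T^{-7/3}$ |
| Three unknown groups | $M^{-1/4}T^{-3/4}$ | $M^{-1/2}T^{-5/2}$ |
| Unknown groups, $\log_2M\le r\le M/T$ | $T^{-1}$ | $T^{-3}$ |

For fixed $r$, unknown affinity costs only logarithmic factors while $M\le T$. Beyond that point, it multiplies the error by
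$$\tilde\Theta\Big((M/T)^{(1+\nu)\frac{r-1}{2(r+1)}}\Big).$$
In the last row, the gain from sharing has saturated, although the error with known groups still decreases with $M$. Changes of the groups enter only through the average phase length $\bar M$.

## VI. Conclusion

In this paper, we determined, up to logarithms, the gradient complexity of knowledge sharing among high-dimensional convex tasks with exact gradients, bounded minimizers, known optimal losses and unknown groups. With enough tasks per group, sharing improves polynomially on optimal single-task training. It cannot in general recover the full benefit of knowing the groups, and the difference is described by the term $(\bar MT^r)^{-1/(r+1)}$. Polynomial-time algorithms, unknown optimal losses, stochastic gradients and nonconvex extractors are not covered by these results.

## VII. Appendix

### A. Proof of Theorem 1

Let $D$ be the least positive integer with $2^D\ge2^{15}M^2T^2D$. Then $16\le D=O(\Lambda)$. Put
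$$n=32DT,\qquad K=33n.$$
The construction uses a fixed partition into phases, an integer $0\le b\le D$, and numbers $\gamma\in[1/(2M),1/2]$ and $\theta>0$. These are chosen in Step 5. Put $\eta=\theta/K$.

**Step 1: Construction.** The coordinates are the nodes of $b$ complete binary trees of depth $D$, together with $4n$ private coordinates for each task. Their number is polynomial in $2MT$. Unused coordinates may be added so that it does not depend on $b$.

A *flow* is a nonnegative vector on the trees in which each internal node has the sum of its children's values, and the roots sum to $\kappa=16n\theta/\gamma$. A *load* is a vector in $[0,32\theta]^{4n}$ with sum $64n\theta$.

Let $\mathcal C_m$ consist of the vectors for which, for some $\lambda\in[0,1]$, the tree part is $\lambda$ times a flow and the private part of task $m$ is $1-\lambda$ times a load. The other coordinates are unrestricted, and $\lambda=0$ if $b=0$. This set is closed and convex.

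Each task $m$ receives a random collection of affine *pieces*.

- For every internal node or own private coordinate $v$, and every $j\in\{1,\dots,K\}$, toss an independent coin. On heads, include the piece $x_v-\theta-j\eta$. The probability of heads, called the coin's *weight*, is $\gamma/(KD)$ for tree nodes and $1/(KD)$ for private coordinates.
- For each phase, independently *plant* one uniformly random leaf in each tree. Include the piece $x_v-2\theta$ for every leaf $v$ that is not planted for the phase of $m$.

Let $h_m(x)$ be the maximum of $\operatorname{dist}(x,\mathcal C_m)$ and the included pieces. It is nonnegative, convex and 1-Lipschitz. Following the local smoothing approach of [14], set
$$e_m(x)=\min_y\{h_m(y)+\|x-y\|^2/\eta\},\qquad F_m=\tfrac12H\eta^\nu e_m.$$
The Moreau envelope $e_m$ is nonnegative, convex and 1-Lipschitz. Its gradient is $(2/\eta)$-Lipschitz, and $h_m-\eta/4\le e_m\le h_m$. Its linearization error at distance $a$ is at most
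$$\min\{2a,a^2/\eta\}\le2a^{1+\nu}/\eta^\nu.$$
Hence Assumption 1 holds. Every zero of $h_m$ is a zero of $F_m$, and
$$h_m(x)>\theta\ \Longrightarrow\ F_m(x)\ge\tfrac14H\theta^{1+\nu}K^{-\nu}.\tag{6}$$

**Step 2: Locality.** The minimizer defining $e_m(x)$ lies within $\eta/2$ of $x$. So the reply at $x$ depends only on the restriction of $h_m$ to that ball. A piece whose value at $x$ is below $h_m(x)-\eta$ stays below $h_m$ throughout the ball. Deleting such pieces changes neither the reply nor $h_m(x)$.

For a query $(m,x)$, let $p$ be the projection of $x$ onto $\mathcal C_m$. Call a coordinate *visible* if $p_v\ge\theta$. Each tree level has at most $16n/\gamma$ visible nodes in total. Since $p_v\ge x_v-\operatorname{dist}(x,\mathcal C_m)$, every piece with value at least $\operatorname{dist}(x,\mathcal C_m)-\eta$ belongs to a visible coordinate.

**Step 3: An instance without planted leaves.** Fix the algorithm's random bits, and treat its outputs as $M$ further queries. There are at most $2MT$ queries in all. Let $h_m^0$ be defined like $h_m$, but with a piece for every leaf. Run the algorithm on the corresponding smoothed losses, to which Step 2 also applies.

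We expose the coins gradually. At a query $(m,x)$, list the unexposed coins of task $m$ whose pieces have value at least $\operatorname{dist}(x,\mathcal C_m)-\eta$, in decreasing order of value. Then proceed in two stages.

1. Expose coins in this order until the first head or the end of the list.
2. If a head of value $y$ was found, expose the remaining listed coins of value at least $y-\eta$.

Afterwards, every unexposed coin of task $m$ has a piece of value below $h_m^0(x)-\eta$. By Step 2, the exposed coins determine the reply. Consequently, the next coin to be exposed is always determined by the previously exposed ones.

The expected weight exposed in first stages therefore equals the expected number of heads found in them, which is at most one per query. A second stage exposes at most two coins per visible coordinate. Its weight is at most
$$2\left(\frac{16nD}{\gamma}\cdot\frac{\gamma}{KD}+\frac{4n}{KD}\right)\le1.$$
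The expected total exposed weight is thus at most $4MT$.

Call task $m$ *solved* if $h_m^0(w_m)\le\theta$. We claim that a solved task has exposed weight at least $32T$. Let $p$ be the projection of $w_m$ onto $\mathcal C_m$, with mixing parameter $\lambda$. Call a tree node or own private coordinate $v$ *heavy* if $p_v>4\theta$.

Suppose first that $\lambda\ge1/2$. Every leaf has $(w_m)_v\le3\theta$, so no leaf is heavy. Ancestors of heavy nodes are heavy. If $j$ nodes are heavy, then exactly $b+j$ non-heavy nodes are roots or children of heavy nodes, and these carry the entire flow. Hence $4\theta(b+j)\ge8n\theta/\gamma$, which gives $j\ge n/\gamma$.

Suppose instead that $\lambda<1/2$. Every load has at least $n$ entries above $8\theta$. So at least $n$ private coordinates are heavy.

A heavy coordinate has $(w_m)_v>3\theta$. All $K$ of its possible pieces then exceed $\theta\ge h_m^0(w_m)$, so all its coins have been exposed. In both cases the exposed weight is at least $n/D=32T$, as claimed.

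The expected number of solved tasks is therefore at most $M/8$. With probability at least $3/4$, at most half of the tasks are solved.

**Step 4: The planted leaves stay hidden.** The run in Step 3 is independent of the planted leaves. The probability that some query has a visible leaf planted for its phase is at most
$$2MT\cdot\frac{16n}{\gamma}\cdot2^{-D}\le2^{11}M^2T^2D\,2^{-D}\le\frac1{16}.$$
Outside this event, Step 2 and induction show that the run on the actual instance is identical, and that $h_m(w_m)=h_m^0(w_m)$ for all $m$.

**Step 5: Choice of parameters.** Call a coordinate *clear* for a task if all its coins for that task are tails. A private coordinate fails to be clear with probability at most $1/D$. So, except with probability $2^{4n}D^{-2n}\le2^{-D}$, task $m$ has $2n$ clear private coordinates.

Let $y_m$ equal $32\theta$ on $2n$ such coordinates and $0$ elsewhere. Then $\|y_m\|^2=2^{11}n\theta^2$. These vectors are orthogonal for different tasks, and $h_m$ vanishes at any sum of distinct ones that includes $y_m$. We consider three choices.

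*(i) The first term of (1), when $\delta>0$.* Take $b=0$ and $2^{11}n\theta^2=\delta^2$. Use $u_m=y_m$, and place all centers at $0$. Then $\theta=\delta/(256\sqrt{DT})$.

*(ii) The second term.* Take $b=0$ and $2^{11}n\theta^2=1/\lceil\bar M/r\rceil$. Divide the tasks into at most $rP$ consecutive groups of size at most $\lceil\bar M/r\rceil$, with at most $r$ groups per phase. The sum of the $y_m$ in a group is a common minimizer in $\mathbb B$. Here $\theta\ge c\sqrt{r/(D\bar MT)}$.

In (i) and (ii), $\gamma$ plays no role. The labels and phases are fixed in advance, so they may be disclosed.

*(iii) The third term.* It is dominated by the second if $r=1$ or $T>\bar M$. Otherwise, use phases of at most $\lceil\bar M\rceil$ tasks, and take
$$b=\min\{r-1,D\},\qquad\gamma=\frac12\Big(\frac T{\bar M}\Big)^{1/(r+1)},\qquad\theta=\frac{\gamma}{16n\sqrt{D+1}}.$$
Then $\kappa=1/\sqrt{D+1}$ and $\theta\ge cD^{-3/2}(\bar MT^r)^{-1/(r+1)}$.

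For each planted leaf of a phase, use as a center the unit vector equal to $\kappa$ on the path from the root to that leaf. It is a zero of $h_m$ whenever the internal nodes of the path are clear for $m$. This fails with probability at most $\gamma$.

Call a task *stranded* if it fails for all $b$ paths. Given the planted leaves, tasks are stranded independently, each with probability at most $\gamma^b$. The expected number of stranded tasks in a phase is at most $2\bar M\gamma^b\le2T/\gamma^2$. Indeed, $\bar M\gamma^{b+2}\le T$ if $b=r-1$, and $\bar M\gamma^b\le1$ if $b=D$.

A sum $X$ of independent indicators satisfies $\Pr(X\ge a)\le2^{-a}$ for $a\ge6\mathbb EX$. Hence, except with probability $2^{-D}$, a phase has at most $12DT/\gamma^2$ stranded tasks. Use the sum of their vectors $y_m$ as one more center. Its squared norm is at most
$$\frac{12DT}{\gamma^2}\cdot2^{11}n\theta^2=\frac3{D+1}\le1.$$
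Every task of the phase is now minimized by one of $b+1\le r$ centers.

**Step 6: Conclusion.** In each case, Assumptions 2 and 3 fail with probability at most $(M+P)2^{-D}\le1/16$. By Steps 3 and 4, with probability at least $1/2$ the instance is admissible and at least half of the tasks have $h_m(w_m)>\theta$.

Now average over the algorithm's random bits and apply (6). Some admissible instance has expected average loss at least $H\theta^{1+\nu}/(16K^\nu)$. We have $K=1056DT$, and the best of the three choices has $\theta\ge cD^{-3/2}\omega$. This proves the first claim. Choices (i) and (ii) prove the second. ∎

### B. Proof of Lemma 2

For each labeling $e\in\{1,\dots,r\}^M$, maintain a weight, initially $r^{-M}$. Also maintain a state $(x_1^e,\dots,x_r^e,y_1^e,\dots,y_M^e)\in\mathbb B^{r+M}$, initially zero. The prediction of $e$ for task $m$ is $z^e=x_{e(m)}^e+y_m^e$. The guess $z$ is the weighted mean of these predictions.

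On receiving a cut $g$, put $a_e=s+\langle g,z-z^e\rangle$. Then $a_e\le5$, and its weighted mean is $s$. Update each labeling as follows.

1. Project its state onto the halfspace $\langle g,x_{e(m)}+y_m\rangle\ge\langle g,z\rangle+s$, and then onto $\mathbb B^{r+M}$.
2. Multiply its weight by $\exp(-L_e/5)$, where $L_e=(a_e-s/2)_+$.

The weighted mean of $L_e$ is at least $s/2$, and $\exp(-L_e/5)\le1-L_e/10$. After $Q$ cuts, the total weight is thus at most $\exp(-Qs/20)$.

Now let $e$ be correct on the first $k$ tasks. Consider the state with $x_i=c_i$, with $y_m=u_m-c_{\ell(m)}$ on these tasks, and with all other $y_m=0$. It belongs to every set onto which $e$ projects, and its squared norm is at most $r+k\delta^2$. Each update reduces the squared distance to it by at least $(a_e)_+^2/2$. Since $L_e\le(a_e)_+^2/(2s)$, the sum of the $L_e$ over all cuts is at most $(r+k\delta^2)/s$.

These labelings have total initial weight $r^{-k}$. Therefore
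$$r^{-k}\exp\Big(-\frac{r+k\delta^2}{5s}\Big)\le\exp(-Qs/20),$$
which gives the bound. If the labels are known, use only the correct labeling, with initial weight $1$. ∎

### C. Proof of Lemma 4

Let $\mu'$ be any finitely supported distribution on $S'$. Use a fair bit $\beta$ to choose between $\mu$ and $\mu'$. Draw $X$ from the chosen distribution, and put $Y_j=X+\sigma_jZ$.

The chain rule gives $I(X;Y_j)=I(\beta;Y_j)+I(X;Y_j\mid\beta)$. The law of $X$ is supported on $S$, so
$$V(S)\ge\frac{\Phi(\mu)+\Phi(\mu')}{2}+\sum_j4^{-j}I(\beta;Y_j).$$
By the choice of $\mu$,
$$\Phi(\mu')\le V(S)+2^{-J}-2\sum_j4^{-j}I(\beta;Y_j).\tag{7}$$

Let $E_j$ be the event $\Delta(Y_j)>2^{-j}$. Let $a_j$ and $a_j'$ be its probabilities under $\mu$ and $\mu'$. Along any fixed unit direction, the noise $\sigma_jZ$ reaches $2^{-j}$ with probability at most $e^{-2J}\le4^{-J}$.

If $\Delta(x)=0$, some component $x_i$ is within $\delta$ of every halfspace of probe $i$. Then $E_j$ requires such a deviation along one of at most $q$ normals. Hence $a_j'\le q4^{-J}\le2^{-J}$.

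If $\Delta(x)\ge2^{1-j}$, fix a farthest halfspace for each component. Then $E_j$ holds unless such a deviation occurs along one of these $r$ normals. Since $r4^{-J}\le1/2$, we get $a_j\ge\frac12\mu(\Delta\ge2^{1-j})$.

Apply data processing to the indicator of $E_j$, and Pinsker's inequality to the law of $\beta$ given $E_j$. This yields
$$I(\beta;Y_j)\ge\frac{(a_j-a_j')^2}{4(a_j+a_j')}\ge\frac{a_j-3a_j'}4,$$
where the middle expression is read as $0$ if $a_j=a_j'=0$.

By keeping only the smallest index that contributes to the sum, we also have
$$\sum_{j=1}^J4^{-j}\mathbf 1\{\Delta\ge2^{1-j}\}\ge\frac{\min\{\Delta^2,1\}-4^{1-J}}{16}.$$
If no index contributes, the right side is negative. Combining these estimates with $\sum_j4^{-j}\le1/3$ gives
$$2\sum_j4^{-j}I(\beta;Y_j)\ge\tfrac1{64}\mathbb E_\mu\min\{\Delta^2,1\}-2^{-J}.$$
Substitute this into (7) and take the supremum over $\mu'$. ∎

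### D. Proof of Lemma 5

The condition $\delta^2\le s/(4r)$ implies $q_0\le q_1<14r/s\le2^J$. For $q\ge q_0$ it also gives
$$\psi_q\ge\tfrac12\min\{1,qs/7\}\ge2r\delta^2/s,$$
so (3) holds. The true tuple always remains in $S$.

Since $\psi_q\ge s/8$, the choice of $J$ gives $2^{1-J}\le s\psi_q^r/256$. By (4) and Lemma 4, a completed block of size $q$ reduces $V(S)$ by at least $s\psi_q^r/256$. By (5), the number of such blocks is at most
$$B\psi_q^{-r},\qquad B=512rJ^2/s.$$

For $q<q_1$, each task completes at most one block of size $q$. During $k$ tasks, the number of these blocks is therefore at most
$$\min\{k,B\psi_q^{-r}\}\le k^{1-1/r}B^{1/r}/\psi_q.$$
Each contains $rq$ cuts, and $rq/\psi_q=r(q+7/s)\le14r^2/s$. There are at most $J$ such sizes.

For $q=q_1$, we have $\psi_q^{-r}\le(1+1/r)^r\le3$. So at most $3B$ blocks of this size are completed, each with at most $14r^2/s$ cuts.

Finally, each task has at most one unfinished block. If it is the task's first block, it has at most $rq_0$ cuts. Otherwise it has at most twice as many cuts as the preceding completed block. The total number of cuts is thus at most
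$$krq_0+\frac{42r^2}{s}\big(Jk^{1-1/r}B^{1/r}+3B\big).$$
The bounds $q_0\le1+56r\delta^2/s^2$ and $B^{1/r}\le512rJ^2s^{-1/r}$ complete the proof. ∎
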